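# Asymptotically optimal telescope arrays with nonnegative weights: global bounds for a nonconvex semi-infinite problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the semi-infinite problem of choosing the positions and nonnegative weights of $N$ pupils so that their diffraction amplitude stays below $\delta$ on an annulus of radius ratio $R$. We bound the global minimum of this nonconvex problem from both sides, with no restriction on the positions. For linear arrays and $R$ bounded away from $1$, we determine the least $N$ asymptotically as $\delta\sqrt R\to0$. For fixed $R$, the Dolph–Chebyshev array is within $O(\log N)$ pupils of the optimum, and almost all gaps of a near-optimal array are almost equal. For planar arrays with $1\ll\log(1/(\delta R))\le R^{1/8}$, the least $N$ is asymptotic to $\frac{\sqrt3}{8\pi}R^2\log^2(1/(\delta R))$, and a hexagonal core with a sparse halo attains this count. The planar constant relies on a recent preprint proving that the Cohn–Elkies bound for circle packing is sharp.

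*Keywords:* Semi-infinite programming, global optimization, array design, Chebyshev approximation, sphere packing

## 1. Introduction

An *array* consists of positions $u_1,\dots,u_N\in\mathbb R^d$ and weights $w_k\ge0$ with $\sum_kw_k=1$. Its *pattern* is $f(t)=\sum_kw_ke^{it\cdot u_k}$. Given $0<a<b$, we consider the semi-infinite program (SIP)

$$\inf_{u,w,\delta}\ \delta\qquad\text{subject to}\qquad |f(t)|\le\delta\quad\text{whenever } a\le|t|\le b. \tag{1}$$

The least feasible $\delta$ for a given array is its *level*. By scaling, the optimal value depends only on $d$, $N$ and $R=b/a$, and we denote it by $\delta_d(N,R)$. It is nonincreasing in $N$. We write $N_d(\delta,R)$ for the least number of elements of an array of level at most $\delta$. In a telescope, the elements are pupils, the annulus is the dark zone in which a planet is sought, and $\delta^2$ is the contrast.

**Example 1.** *The telescope model of Armand et al. [1] is a symmetric version of (1) with $d=1$ and $R=3$. It includes a positive factor multiplying $f$ and a minimal distance between pupils. Marendet et al. [12] solved the instance with eight pupils by branch-and-bound, while a discretization method found no feasible point in one hour. Although the positions are free, the gaps of their solution, from the center outward, are $1.009$, $1.009$, $1.011$ and $1.017$.*

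This example raises two questions that computations on small instances cannot settle: how many pupils a given contrast requires, and how many can be saved by placing them irregularly. The natural convex relaxation is of no help, because the optimal value over all probability measures is zero.

Dolph [7] found the optimal weights for equally spaced linear arrays, and Lo [11] analyzed random positions. For free positions, second moment arguments give $\delta\gtrsim N^{-1/2}$ as long as $N$ is at most a small multiple of $R^d$; see [13] for power sums. Turán's inequality gives $\delta\ge((R-1)/(4eR))^{N-1}$; see [14], and [22] for recent extrapolation bounds. This rate is far from Dolph's and does not approach $1$ as $R$ grows. Sharp exponential rates are known for Fourier submatrices [17], where the nodes are prescribed. Linear programming bounds apply to exact designs [6] and to infinite configurations with an exact spectral gap [3]. We know of no matching bounds for (1) when $\delta\ll R^{-d/2}$.

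In this paper, we obtain such bounds. Put

$$\ell=\log\frac1{\delta R^{d/2}},\qquad \kappa=\operatorname{arccosh}\frac1{\cos(\pi/(R+1))}.$$

1. For linear arrays with $R\ge R_0>1$ and $\ell$ large, we prove that $N_1(\delta,R)=(\ell+O(\log\ell))/\kappa$, uniformly in $R$.
2. For linear arrays with $R$ fixed, we prove that near-optimality forces almost all gaps to be almost equal, as in Example 1.
3. In every dimension, for large $R$ and $1\le N^{1/d}/R\le R^{1/(2d+4)}$, we bound $\delta_d$ from both sides in terms of sphere packing constants. Together with [15], this gives $N_2(\delta,R)=\frac{\sqrt3}{8\pi}R^2(\ell+O(\log\ell))^2$ for large $\ell\le R^{1/8}$.

Section 2 collects the notation and the results that we quote. Section 3 develops two lower bounding and two upper bounding techniques. Section 4 combines them and returns to Example 1.

## 2. Background

### 2.1. Conventions and band-limited functions

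We scale the positions so that $a+b=2\pi$, that is, $a=2\pi/(R+1)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and on a fixed lower bound $R_0>1$ for $R$. They may change from line to line. The measure of a set $E$ is $|E|$, and $\omega_d$ is the volume of the unit ball. We put

$$\nu=N^{1/d}/R .$$

A bounded function $F$ on $\mathbb R^d$ has *type* $\tau$ if its Fourier transform is supported in the ball of radius $\tau$. Equivalently, it extends to an entire function that is $O(e^{\tau|z|})$. It then satisfies $|F(x+iy)|\le\|F\|_\infty e^{\tau|y|}$. By Bernstein's inequality, its directional derivatives of order $j$ are bounded by $\tau^j\|F\|_\infty$.

We fix a Schwartz function $\chi$ of type $1$ with $0\le\chi\le\chi(0)=1$, and a constant $c_0$ such that $\chi(v)\le e^{-4}$ for $|v|\ge c_0$. For an integer $j\ge1$, the window $\chi_{\eta,j}(u)=\chi(\eta u/j)^j$ has type $\eta$. Since $\int\chi^{2j}\ge cj^{-d/2}$, we have for large $j$

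$$\chi_{\eta,j}\le e^{-4j}\ \text{ on }\{|u|\ge c_0j/\eta\},\qquad \int_{|u|\ge c_0j/\eta}\chi_{\eta,j}^2\le e^{-6j}\int\chi_{\eta,j}^2. \tag{2}$$

### 2.2. Sphere packing constants

Let $\Delta_{\rm lat}$ be the greatest density of a lattice packing of balls in $\mathbb R^d$. The Cohn–Elkies bound is

$$\Delta_{\rm LP}=\inf_g\ \omega_d2^{-d}\,g(0)\Big/\int g. \tag{3}$$

Here $g$ is real and even, $g(t)\le0$ for $|t|\ge1$, $\hat g\ge0$, $\int g>0$, and both $g$ and $\hat g$ are $O((1+|t|)^{-d-\epsilon})$ for some $\epsilon>0$. One has $\Delta_{\rm lat}\le\Delta_{\rm LP}$ [4], with equality for $d=1$ [4], $d=8$ [20] and $d=24$ [5]. For $d=2$, the equality $\Delta_{\rm lat}=\Delta_{\rm LP}=\pi/(2\sqrt3)$ is proved with computer assistance in the preprint [15]. Only Corollary 11 uses it. We put

$$\gamma_{\rm lat}=4\pi(\Delta_{\rm lat}/\omega_d^2)^{1/d},\qquad\gamma_{\rm LP}=4\pi(\Delta_{\rm LP}/\omega_d^2)^{1/d}.$$

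Both equal $\pi$ when $d=1$.

### 2.3. Quoted results

* **Boole [2].** A map $x\mapsto x+x_0+\sum_{i=1}^q r_i/(x_i-x)$, with real $x_i$ and $r_i>0$, preserves Lebesgue measure on $\mathbb R$.
* **Hörmander [9, Theorem 4.4.2].** If $\psi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\psi}<\infty$, then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\psi}$.
* **Wongkew [21].** Let $P\not\equiv0$ be a real polynomial of degree at most $D$ on $\mathbb R^d$, and let $DQ\le W$. In a ball of radius $W$, the points within distance $Q$ of $\{P=0\}$ have measure at most $CDQW^{d-1}$.
* **Reis and Rothvoss [16, Corollary 5].** Let $X\subseteq[-1,1]^q$ and $1\le K\le q$. Every point of $\operatorname{conv}X$ is within $C\sqrt{\log(2q/K)/K}$, in the maximum norm, of an average of $K$ points of $X$.

## 3. Bounding the optimal value

The main difficulty in lower bounding is that the elements may occupy a set of any shape. Section 3.1 compares such a set with an interval. This comparison yields a bound for linear arrays (Section 3.2) and a bound for large $R$ in every dimension (Section 3.3). Section 3.4 constructs feasible arrays.

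### 3.1. Comparison with a single interval

Let $E$ be a nonempty finite union of disjoint intervals $[\alpha_i,\beta_i]$ with $\alpha_i<\beta_i$, and let $|E|=2L$. As in the Stein–Weiss theorem on Hilbert transforms of sets [18], we use

$$\Phi(z)=\prod_i\frac{z-\beta_i}{z-\alpha_i},\qquad J=L\,\frac{1+\Phi}{1-\Phi}.$$

In the upper half-plane $\mathbb C_+$, the argument of $\Phi$ is the total angle subtended by $E$, so it lies in $(0,\pi)$. Thus $J$ is a real rational function that maps $\mathbb C_+$ into itself, and $J(z)=z+O(1)$ at infinity. It therefore has Boole's form and preserves measure. It maps $E$ into $[-L,L]$, and more precisely

$$J=L\tanh(h/2)\ \text{ on }E,\qquad h:=-\log|\Phi|. \tag{4}$$

The next lemma uses $J$ to transport the gradient of a potential from $[-L,L]$ to $E$. We write $\operatorname{osc}\Psi=\max_{\mathbb R}\Psi-\min_{\mathbb R}\Psi$.

**Lemma 2.** *Let $p$ be holomorphic in $\mathbb C_+$, continuous up to $\mathbb R\setminus\{\pm L\}$, and $O(|z\mp L|^{-1/2})$ near $\pm L$. Suppose that near infinity $p$ is holomorphic, real on the real axis and equal to $\tau+O(z^{-2})$. Suppose also that $\operatorname{Im}p$ is odd on $\mathbb R$, and put $V=\int_0^\infty|\operatorname{Im}p|$. Then there is a continuous function $\Psi$ on $\mathbb C$ with $\Psi(\bar z)=\Psi(z)$, whose Laplacian is the measure $2\operatorname{Re}p(J(x))\,dx$ on $\mathbb R$, such that*

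$$\min_{\mathbb R}\Psi\le\Psi(z)-\tau|\operatorname{Im}z|\le\max_{\mathbb R}\Psi. \tag{5}$$

*On $\mathbb R$ we have $\Psi'=\operatorname{Im}p\circ J$, and the positive and negative parts of $\Psi'$ both have integral $V$. In particular, $\operatorname{osc}\Psi\le V$.*

*Proof.* Since $J'\ge1$ on $\mathbb R$ away from its poles, $p\circ J$ has finitely many boundary singularities, each of order at most $1/2$. A primitive $\Theta$ of $p\circ J$ is therefore continuous on the closed half-plane, and $\Theta(z)-\tau z$ has a finite limit at infinity. Let $\Psi=\operatorname{Im}\Theta$, extended by symmetry. In $\mathbb C_+$ we have $\partial_x\Psi=\operatorname{Im}p\circ J$ and $\partial_y\Psi=\operatorname{Re}p\circ J$. The jump of $\partial_y\Psi$ across $\mathbb R$ gives the Laplacian. The maximum principle for bounded harmonic functions gives (5). The two integrals equal $V$ because $J$ preserves measure and $\operatorname{Im}p$ is odd. □

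We apply this lemma twice, both times with $q(z)=(1-L^2/z^2)^{-1/2}$. This function maps $\mathbb C_+$ into $\{\operatorname{Re}q>0\}\setminus[1,\infty)$. Its boundary values are purely imaginary on $(-L,L)$ and real outside $[-L,L]$. The first application is an inequality of a type going back to Levin [10].

**Lemma 3.** *Let $F$ be a real function of type $\tau$ on $\mathbb R^d$ that tends to zero at infinity, and let $m>0$. If $|\{|F|>m\}|\le\omega_dr^d$, then $|F(0)|\le me^{\tau r}$.*

*Proof.* For a unit vector $e$, let $l(e)$ be the length of $\{s>0:|F(se)|>m\}$. In polar coordinates, the hypothesis shows that the mean of $l^d$ over the sphere is at most $r^d$. Hence $l(e)+l(-e)\le2r$ for some $e$. Restricting $F$ to this line, we may assume $d=1$.

Let $E$ be the closure of $\{|F|>m\}$, which we may assume contains $0$ in its interior. By analyticity, it is a finite union of intervals. Apply Lemma 2 to $p=\tau q$, for which $V=\tau L\le\tau r$. The function $\Psi$ is harmonic outside $\mathbb R\setminus\operatorname{int}E$. In that domain, $\log|F|-\Psi$ is subharmonic, and it is bounded above by (5). On the boundary it is at most $\log m-\min_{\mathbb R}\Psi$. The Phragmén–Lindelöf principle gives $\log|F(0)|\le\log m+\operatorname{osc}\Psi$. □

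The second application produces a potential whose Laplacian has density $2\pi$ on $E$, with a gain when $E$ has many components. Put $k(\tau)=\operatorname{arccosh}(1/\sin(\tau/2))$, so that $\kappa=k(\pi-a)$.

**Lemma 4.** *Let $Z$ consist of $n$ points of a translate of $\mathbb Z$, with $1\le n\le N$. Suppose that $E=Z+[-\frac12,\frac12]$ has $K$ components, and let $0<\tau\le\pi-a$. Then there is a continuous symmetric function $\Psi$ satisfying (5), whose Laplacian is at least $2\pi1_E\,dx$, such that*

$$\operatorname{osc}\Psi\le nk(\tau)-\frac{cK^2}{RN}+C.$$

*Proof.* Take $p=2\arccos(q\cos(\tau/2))$ in Lemma 2. Then $\operatorname{Re}p\ge0$, and $\operatorname{Re}p=\pi$ on $(-L,L)$, which gives the bound on the Laplacian. Put $\sigma=\sin(\tau/2)$. For $x,s>0$, the inequality $|\operatorname{Im}p(x)|>2s$ is equivalent to

$$\frac{L\sinh s}{\sqrt{\cosh^2s-\sigma^2}}<x<\frac{L\cosh s}{\sqrt{\sinh^2s+\sigma^2}}.$$

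Integrating the length of this interval gives

$$V=2L\Big[\operatorname{arcsinh}\frac{\sinh s}\sigma-\operatorname{arccosh}\frac{\cosh s}\sigma\Big]_0^\infty=nk(\tau).$$

It remains to obtain the gain. Inside $E$ we have $h'(x)=\int_{\mathbb R\setminus E}(x-y)^{-2}dy>0$. Put $h_0=\log(8N/K)$. By (4) and measure preservation,

$$|\{x\in E:|h(x)|>h_0\}|=n(1-\tanh(h_0/2))\le K/4.$$

Call a component $[\alpha,\beta]$ *regular* if $h(\alpha+\frac12)\le h_0$ and $h(\beta-\frac12)\ge-h_0$. Any other component contributes at least $\frac12$ to the measure above, so at least $K/2$ components are regular.

Gaps between components have length at least $1$, so $h'(x)\ge(\beta-x)^{-1}-1$ on $(\alpha,\beta)$. On a regular component, integrating from $\beta-\frac12$ shows that $h\ge1$ within distance $e^{-h_0}/10$ of $\beta$. Symmetrically, $h\le-1$ within that distance of $\alpha$. On these two intervals $\Psi'$ has opposite signs, and

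$$|\Psi'|=2\operatorname{arcsinh}\big(\cos(\tau/2)\,|\sinh(h/2)|\big)\ge c/R.$$

Thus the positive and negative parts of $\Psi'$ both have integral at least $cK/(RN)$ on each regular component.

For an interval $I$ and a sign $\epsilon$,

$$\int_I\epsilon\Psi'=V-\int_{\mathbb R\setminus I}(\epsilon\Psi')_+-\int_I(\epsilon\Psi')_-.$$

All but two components lie inside $I$ or outside $I$. Hence $\operatorname{osc}\Psi\le V-(K/2-2)\,cK/(RN)$, and the claim follows from $K\le N$. □

### 3.2. Lower bounding by sign changes

In this section, $d=1$ and $N\ge2$. We multiply the weights by $\sin\pi(u_k-\theta)$. The resulting signed measure has a small Fourier transform on $[-(\pi-a),\pi-a]$. It should therefore change sign often, by the Sturm–Hurwitz principle; see [8]. Since the weights are nonnegative, its sign changes can be placed on $\theta+\mathbb Z$, however the elements cluster. The next lemma provides the test function that makes this quantitative.

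**Lemma 5.** *Let $\operatorname{dist}(\theta,\mathbb Z)\ge1/(4N)$, and let $Z\subset\theta+\mathbb Z$ have $n\le N$ points. Define $K$ as in Lemma 4, and put $P(z)=\prod_{x\in Z}(1-z/x)$. There is a real function $H$ of type $\pi-a$ such that $H(0)=1$, $HP\ge0$ on $\mathbb R$, and*

$$\|H\|_1\le N^C\exp\Big(\kappa n-\frac{cK^2}{RN}\Big).$$

*Proof.* Put $\eta=(\pi-a)/(2N)$ and $\tau=\pi-a-\eta$, so that $nk(\tau)\le\kappa n+C$. If $Z$ is empty, formula (7) below with $G=1$ suffices. Otherwise, take $E$ and $\Psi$ from Lemma 4 and put $U(z)=\int_E\log|z-y|\,dy$. Then $\psi=\Psi-U$ is subharmonic.

We claim that, for $|z-z'|\le1$,

$$|U(z)-U(z')|\le C\log N,\qquad\log|P(z)|\le U(z)-U(0)+C\log N. \tag{6}$$

Indeed, split $E$ into unit cells. A cell at distance $s\ge2$ from the point of evaluation contributes an error $O(1/s)$, and these errors sum to $O(\log N)$. The boundedly many closer cells contribute at most $C\log N$, because $\operatorname{dist}(0,Z)\ge1/(4N)$.

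Let $\zeta$ be a fixed smooth function supported in the unit disc and equal to $1$ near $0$. Solve $\bar\partial v=z^{-1}\bar\partial\zeta$ by Hörmander's theorem. Then $G=\zeta-zv$ is entire, $G(0)=1$, and

$$\int|G|^2e^{-\psi}(1+|z|^2)^{-3}\le C\max_{|z|\le1}e^{-\psi}.$$

The mean value inequality on unit discs, together with (5) and (6), gives

$$|G(z)|^2\le N^C(1+|z|)^6\exp\big(\operatorname{osc}\Psi+\tau|\operatorname{Im}z|-U(z)+U(0)\big).$$

Define

$$H(z)=P(z)\,G(z)\,\overline{G(\bar z)}\,\Big(\frac{\sin(\eta z/8)}{\eta z/8}\Big)^8. \tag{7}$$

Then $H(0)=1$ and $HP\ge0$ on $\mathbb R$. By (6) and $\eta\ge c/N$,

$$|H(z)|\le N^Ce^{\operatorname{osc}\Psi}(1+|z|)^{-2}e^{(\pi-a)|\operatorname{Im}z|}.$$

Lemma 4 completes the proof. □

Order the elements so that $u_1\le\dots\le u_N$, and translate the array so that an element of largest weight lies at $0$. Call $\theta\in(0,1)$ *admissible* if $\operatorname{dist}(\theta,\mathbb Z)\ge1/(4N)$ and no element lies in $\theta+\mathbb Z$. Let $n(\theta)$ be the number of gaps $(u_k,u_{k+1})$ at whose endpoints $\sin\pi(u-\theta)$ has opposite signs. Let $K(\theta)$ be the number of these gaps that have length at least $2$.

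**Proposition 6.** *For a linear array of level $\delta$ and every admissible $\theta$,*

$$\delta\ge N^{-C}\exp\Big(-\kappa\,n(\theta)+\frac{cK(\theta)^2}{RN}\Big).$$

*In particular, $\delta_1(N,R)\ge N^{-C}e^{-\kappa N}$.*

*Proof.* Form $Z$ by taking the leftmost point of $\theta+\mathbb Z$ in each of the $n(\theta)$ gaps. In a gap of length at least $2$, the next point of $\theta+\mathbb Z$ lies in the same gap and is not selected. Hence $K\ge K(\theta)$.

The numbers $P(u_k)\sin\pi(u_k-\theta)$ are nonzero and all have the same sign. With $H$ from Lemma 5, there is therefore no cancellation in

$$\Sigma=\sum_kw_kH(u_k)\sin\pi(u_k-\theta).$$

The element at $0$ gives $|\Sigma|\ge|\sin\pi\theta|/N\ge1/(2N^2)$. On the other hand, $H(u)=\int_{|t|\le\pi-a}\tilde H(t)e^{itu}dt$ with $|\tilde H|\le\|H\|_1/(2\pi)$. For these $t$ we have $\pi+t\in[a,b]$, so

$$|\Sigma|\le\Big|\int\tilde H(t)f(\pi+t)\,dt\Big|\le\delta\|H\|_1.\qquad\square$$

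### 3.3. Lower bounding by local density

The factor $N^{-C}$ in Proposition 6 is too crude when $R$ is large compared with $\nu$. We now treat this case, in any dimension. Define the real functions

$$A(u)=\frac1{(2\pi)^d}\int_{|t|\le a}f(t)e^{-it\cdot u}dt,\qquad B(u)=\frac1{(2\pi)^d}\int_{|t|\le b}f(t)e^{-it\cdot u}dt.$$

For an array of level $\delta$, Plancherel's theorem gives

$$\|B-A\|_2^2\le\omega_d\delta^2,\qquad\|B\|_2^2=\sum_kw_kA(u_k)+\|B-A\|_2^2. \tag{8}$$

Put $\rho(s)=\omega_d(s/4\pi)^d/\Delta_{\rm LP}$. The next lemma shows that the elements have density at least about $\rho(b)$ wherever $B$ is nearly constant. It is a localized form of the linear programming argument of [6, 4, 3].

**Lemma 7.** *We have $\rho(b)\sum_kw_k^2\le\|B\|_2^2$. Moreover, if $\varphi\ge0$ is a Schwartz function of type $\eta\le b/2$, then*

$$\rho(b-\eta)\Big(\int\varphi^2B\Big)^2\le\Big(\sum_k\varphi(u_k)^2\Big)\int\varphi^2B^2 .$$

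*Proof.* Put $s=b-\eta$ and $f_\varphi(t)=\sum_kw_k\varphi(u_k)e^{it\cdot u_k}$. This is the convolution of $f$ with a function supported in the ball of radius $\eta$. Hence $f_\varphi(t)=\int\varphi Be^{it\cdot u}du$ for $|t|\le s$.

Let $g$ be as in (3). Expanding $\int g(t/s)|f_\varphi(t)|^2dt$ gives a double sum of nonnegative terms, of which we keep the diagonal. Since $g\le g(0)$, and $g\le0$ outside the unit ball,

$$s^d\Big(\int g\Big)\sum_kw_k^2\varphi(u_k)^2\le\int g(t/s)|f_\varphi(t)|^2dt\le g(0)(2\pi)^d\int\varphi^2B^2.$$

Optimizing over $g$ gives $\rho(s)\sum_kw_k^2\varphi(u_k)^2\le\int\varphi^2B^2$. The same computation with $\varphi=1$ and $s=b$ proves the first claim. Finally, $\varphi^2$ has type at most $b$, so $\int\varphi^2B=\sum_kw_k\varphi(u_k)^2$. The Cauchy–Schwarz inequality proves the second claim. □

With only $N$ elements available, $A$ can thus be large only on a set of limited measure, and Lemma 3 bounds its maximum.

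**Proposition 8.** *If $R\ge C$ and $1\le\nu\le R^{1/(2d+4)}$, then $\delta_d(N,R)\ge c\,\nu^{-d-1}R^{-d/2}e^{-\gamma_{\rm LP}\nu}$.*

*Proof.* Put $\lambda=\gamma_{\rm LP}\nu$. By monotonicity in $N$, we may assume that $\lambda$ exceeds a large constant. Put $L=\lambda/a$, so that $c\lambda R\le L\le\lambda R$ and $N=\rho(b)\omega_dL^d$. Take an array of level $\delta$, translated so that $M:=\max|A|=|A(0)|$. Define

$$j=\lceil\lambda\rceil,\quad Q=c_0j\lambda,\quad W=c_0jL,\quad m=\max\{e^{-2\lambda}M,\ \lambda\delta R^{-d/2}\},$$

and let $S=\{x:|x|\le W,\ |A(x)|>m\}$. We first prove that

$$|S|\le(1+C/\lambda)\,\omega_dL^d. \tag{9}$$

Since $aW\le C\lambda^2$, Taylor's formula and Bernstein's inequality provide a real polynomial $P$ of degree $D\le C\lambda^2$ such that $|A-P|\le e^{-4\lambda}M$ for $|x|\le2W$. We may take $P$ nonconstant. Consider the values $\pm\frac m2(1+1/\lambda)^i$ for $0\le i\le C\lambda^2$, with $C$ chosen so that the largest exceeds $2M$. Let $X_1$ be the set of points of the ball $|x|\le W$ that lie within distance $Q$ of one of the corresponding level sets of $P$. We have $DQ\le W$ for large $R$, so Wongkew's theorem gives

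$$|X_1|\le C\lambda^2DQW^{d-1}\le C\lambda^{2d+4}R^{d-1}\le CR^d.$$

If $x\in S\setminus X_1$, then $P$ stays between two consecutive values of the same sign on the ball $|y-x|\le Q$. Since $M\le e^{2\lambda}|A(x)|$, it follows that $|A(y)-A(x)|\le2|A(x)|/\lambda$ on this ball.

Let $\varphi$ be $\chi_{1/\lambda,j}$ normalized in $L^2$, and write $\|F\|_x^2=\int\varphi(y-x)^2F(y)^2dy$. By (2), for $x\in S\setminus X_1$,

$$\|A-A(x)\|_x\le2|A(x)|/\lambda+2Me^{-3\lambda}\le3|A(x)|/\lambda.$$

By (8) and Markov's inequality, the set $X_2=\{x:\|B-A\|_x>\delta R^{-d/2}\}$ has measure at most $\omega_dR^d$. For $x\in S\setminus(X_1\cup X_2)$, we therefore have $\|B-A(x)\|_x\le4|A(x)|/\lambda$. Lemma 7 then gives

$$\sum_k\varphi(u_k-x)^2\ge\rho(b-1/\lambda)\Big(\frac{1-4/\lambda}{1+4/\lambda}\Big)^2\ge(1-C/\lambda)\rho(b).$$

The integral of the left-hand side over $\mathbb R^d$ is $N$. Hence $|S|\le(1+C/\lambda)N/\rho(b)+CR^d$, which proves (9).

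The function $F=A\chi_{1/L,j}$ has type $(\lambda+1)/L$, and $|F|\le m$ outside $S$ by (2). Lemma 3 and (9) give $M\le Ce^\lambda m$. For large $\lambda$ this excludes $m=e^{-2\lambda}M$, so $M\le C\lambda e^\lambda\delta R^{-d/2}$. Finally, the first claim of Lemma 7 and (8) give

$$\frac{c}{(\nu R)^d}\le\rho(b)\sum_kw_k^2\le M+\omega_d\delta^2\le C\lambda e^\lambda\delta R^{-d/2}+\omega_d\delta^2.$$

One of the last two terms is at least half of the left-hand side, and either case proves the statement. □

### 3.4. Upper bounding

#### 3.4.1. The Dolph–Chebyshev array

For $d=1$, Dolph's pattern [7] is

$$f(t)=\frac{T_{N-1}(x_0\cos(t/2))}{T_{N-1}(x_0)},\qquad x_0=\frac1{\cos(a/2)},$$

where $T_n$ is the Chebyshev polynomial. Its elements lie at $k-(N+1)/2$ for $1\le k\le N$. Its weights are nonnegative. Indeed, $T_n(x_0x)=\sum_i(x_0-1)^ix^iT_n^{(i)}(x)/i!$, and both differentiation and multiplication by $x$ preserve nonnegativity of Chebyshev coefficients. Therefore

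$$\delta_1(N,R)\le\frac1{\cosh((N-1)\kappa)}\le Ce^{-\kappa N}. \tag{10}$$

#### 3.4.2. A lattice core with a sparse halo

To gain the factor $R^{-d/2}$, we start from an infinite lattice array of level zero, with weights based on a function of van der Maas [19]. We keep its heavy part and thin out the rest.

**Proposition 9.** *If $R\ge C$ and $1\le\nu\le R$, there is an array with at most $N$ elements and level at most $C\nu^{d+1}R^{-d/2}e^{-\gamma_{\rm lat}\nu}$.*

*Proof.* Write $\gamma=\gamma_{\rm lat}$. Choose a lattice $\Gamma$ whose dual $\Gamma^*=\{t:t\cdot\Gamma\subseteq2\pi\mathbb Z\}$ has minimal distance $2\pi$ and packing density $\Delta_{\rm lat}$. Then $\Gamma$ has $\rho_0=\omega_d2^{-d}/\Delta_{\rm lat}$ points per unit volume. Put

$$L_0=\frac{\gamma\nu R}{2\pi},\qquad r=\frac{\gamma R}{4\pi},\qquad L=L_0-r,\qquad\eta=\frac a{2\nu}.$$

Then $\rho_0\omega_dL_0^d=N$, $c\le\eta L\le C$, and $(a-\eta)L\ge\gamma\nu-C$. The function

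$$w(u)=\cos^2\Big(\frac{a-\eta}2\sqrt{|u|^2-L^2}\Big)\chi(\eta u)$$

is a nonnegative Schwartz function of type $a$. If $a\le|t|\le b$, every point of $t+\Gamma^*$ has norm at least $a$. Poisson summation therefore gives

$$\sum_{u\in\Gamma}w(u)e^{it\cdot u}=0\qquad(a\le|t|\le b). \tag{11}$$

We keep the core $\Gamma\cap\{|u|\le L\}$ with its weights. For large $R$, it has at most $\rho_0\omega_d(L_0-r/2)^d\le N-K$ points, where $K=\rho_0\omega_d(r/2)^d$ is a constant multiple of $R^d$. Since $w(u)\ge ce^{\gamma\nu}$ for $|u|\le cR$, its mass is at least $cR^de^{\gamma\nu}$.

For $i\ge0$, the shell $\Gamma\cap\{2^iL<|u|\le2^{i+1}L\}$ has mass $m_i\le C2^{-i}L^d$, because $w(u)\le\chi(\eta u)$ there. We allot it $K_i=\lfloor2^{-i-1}K\rfloor$ elements. The shells with $K_i=0$ are discarded. Their total mass is at most $CL^d/K$.

If $K_i\ge1$, take a net of mesh $1/(2^{i+2}L)$ in a fundamental cell of $\Gamma^*$, with at least $K_i$ and at most $C(2^iL)^d$ points. To each point $u$ of the shell, associate the vector of the values $\cos(t\cdot u)$ and $\sin(t\cdot u)$ on the net. By the Reis–Rothvoss theorem, the shell can be replaced by $K_i$ of its points, each of weight $m_i/K_i$, with an error on the net of at most

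$$Cm_i2^{i/2}R^{-d/2}\sqrt{i+\log2\nu}.$$

The error is a $\Gamma^*$-periodic function of $t$ of type $2^{i+1}L$. By Bernstein's inequality, its supremum is at most twice its maximum on the net.

The resulting array has at most $N$ elements. Summing over $i$, we have changed the sum (11) by at most $CL^dR^{-d/2}\sqrt{\log2\nu}$. Dividing by the total mass and using $L\le C\nu R$ completes the proof. □

## 4. Optimal arrays

### 4.1. Arrays and sphere packings

Propositions 8 and 9 together prove the following theorem.

**Theorem 10.** *For each $d$ there is a constant $C$ such that, if $R\ge C$ and $1\le\nu\le R^{1/(2d+4)}$, then*

$$(2\nu)^{-C}e^{-\gamma_{\rm LP}\nu}\le R^{d/2}\,\delta_d(N,R)\le(2\nu)^Ce^{-\gamma_{\rm lat}\nu}.$$

The exponents agree whenever a lattice attains the Cohn–Elkies bound, as happens for $d=1,8,24$. The planar case is the one relevant to real instruments.

**Corollary 11.** *Put $\ell=\log(1/(\delta R))$. With the value $\Delta_{\rm LP}=\pi/(2\sqrt3)$ from [15], we have, uniformly for $C\le\ell\le R^{1/8}$,*

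$$N_2(\delta,R)=\frac{\sqrt3}{8\pi}R^2\big(\ell+O(\log\ell)\big)^2.$$

*The upper bound is attained by a subset of a hexagonal lattice in which all but $O(R^2)$ elements fill a disc.*

*Proof.* Here $\gamma_{\rm LP}=\gamma_{\rm lat}=\gamma$, with $\gamma^2=8\pi/\sqrt3$. Take $N$ corresponding, after rounding, to $\nu=(\ell\pm C'\log\ell)/\gamma$ with $C'$ large. Both values lie in the range of Theorem 10 when $\ell$ is large. For the larger one, the array of Proposition 9 has level below $\delta$. For the smaller one, $\delta_2(N,R)>\delta$. Monotonicity in $N$ concludes the proof. □

### 4.2. Linear arrays

For $d=1$, the two lower bounds are complementary, and the upper restriction on $\nu$ disappears.

**Theorem 12.** *For each $R_0>1$ there is a constant $C$ such that, for all $N\ge R\ge R_0$,*

$$(2N/R)^{-C}\le\sqrt R\,e^{\kappa N}\,\delta_1(N,R)\le(2N/R)^C.$$

*Consequently, $N_1(\delta,R)=(\ell+O(\log\ell))/\kappa$, uniformly for $R\ge R_0$ and $\ell=\log(1/(\delta\sqrt R))\ge C$.*

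*Proof.* Suppose first that $R$ is large and $\nu\le R^{1/6}$. Since $\kappa=\pi/R+O(R^{-2})$, we have $\kappa N=\pi\nu+O(1)$, and Theorem 10 applies. In the remaining case, $R\le N\le(2\nu)^C$, and the bounds follow from Proposition 6 and (10). The formula for $N_1$ follows by inversion as in Corollary 11, using $c\le\kappa R\le C$. □

The Dolph–Chebyshev array needs $(\log(1/\delta)+O(1))/\kappa$ elements. In the range of Theorem 12, free positions therefore save

$$\big(\tfrac12\log R+O(\log\ell)\big)/\kappa$$

elements. If $\delta=R^{-s}$ with $s>\frac12$ fixed and $R\to\infty$, the fraction saved tends to $1/(2s)$. If $R$ is fixed, only $O(\log N)$ elements can be saved. In that case, near-optimal arrays are also constrained in shape. Recall that Dolph's spacing is $1$ in our scaling.

**Theorem 13.** *Fix $R>1$, and let $N\ge2$ and $\xi\ge\log N$. Suppose that a linear array $u_1\le\dots\le u_N$ has level at most $e^{-\kappa N+\xi}$. Then its gaps $g_k=u_{k+1}-u_k$ satisfy*

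$$\sum_k\operatorname{dist}(g_k,2\mathbb Z+1)\le C\xi,\qquad\#\{k:g_k\ge2\}\le C\sqrt{N\xi},$$

*where $C$ depends only on $R$.*

*Proof.* By Proposition 6, every admissible $\theta$ satisfies

$$N-n(\theta)\le C\xi,\qquad K(\theta)\le C\sqrt{N\xi}.$$

A gap is counted by $n(\theta)$ when it contains an odd number of points of $\theta+\mathbb Z$. For $\theta$ uniform in $(0,1)$, this has probability $1-\operatorname{dist}(g_k,2\mathbb Z+1)$. The inadmissible values of $\theta$ have measure $1/(2N)$, so

$$\sum_k\operatorname{dist}(g_k,2\mathbb Z+1)=\int_0^1(N-1-n(\theta))\,d\theta\le C\xi.$$

For any admissible $\theta$, the number of gaps of length at least $2$ is at most $K(\theta)+N-1-n(\theta)$. This is at most $C\sqrt{N\xi}+\min\{N,C\xi\}\le C\sqrt{N\xi}$. □

### 4.3. Telescope design problem

With $m$ pairs of pupils at positions $\pm v_k$ and minimal distance $s>0$, the model of [1, 12] reads

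$$\begin{aligned}\text{Minimize }&\ \delta,\\ \text{subject to }&\ \Big|\frac{J_1(\pi\alpha)}\alpha\sum_{k=1}^mw_k\cos\frac{2\pi v_k\alpha}s\Big|\le\delta\quad\forall\alpha\in[\alpha_{\min},\alpha_{\max}],\\ &\ v_{k+1}-v_k\ge s,\qquad w_k\ge0,\qquad\textstyle\sum_kw_k=\frac12,\end{aligned}$$

where $J_1$ is the Bessel function of order one. We denote its optimal value by $\delta_m^*$.

**Corollary 14.** *Fix $s$ and $0<\alpha_{\min}<\alpha_{\max}$ with $\alpha_{\min}+\alpha_{\max}\le1$. Put $R=\alpha_{\max}/\alpha_{\min}$ and $s^*=s/(\alpha_{\min}+\alpha_{\max})$. For $m\ge2$, with constants depending on these data,*

$$m^{-C}e^{-2\kappa m}\le\delta_m^*\le Ce^{-2\kappa m}.$$

*In every feasible design with $\delta\le2\delta_m^*$, all but $O(\sqrt{m\log m})$ gaps between consecutive pupils are shorter than $2s^*$. The absolute deviations of these gaps from $s^*$ sum to $O(\log m)$.*

*Proof.* Put $t=2\pi\alpha/(\alpha_{\min}+\alpha_{\max})$. The cosine sum is $f(t)/2$ for the array with $2m$ elements at $\pm v_k/s^*$. The first positive zero of $J_1$ exceeds $\pi$, so $J_1(\pi\alpha)/\alpha$ lies between two positive constants. Proposition 6 gives the lower bound. The Dolph–Chebyshev positions $v_k=(k-\frac12)s^*$ are feasible because $s^*\ge s$, so (10) gives the upper bound. The claims on the gaps follow from Theorem 13 with $\xi=C\log m$. □

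In Example 1, $[\alpha_{\min},\alpha_{\max}]=[\frac14,\frac34]$ and $s=s^*=1$. The global minimum is therefore $(3-2\sqrt2)^m$ up to a polynomial factor. The nearly equal spacing computed in [12] for $m=4$ persists, for almost all gaps, as $m$ grows.

## 5. Conclusion

We have determined asymptotically how many nonnegatively weighted elements a high-contrast array needs. The result covers linear arrays with $R$ bounded away from $1$ and, using [15], planar arrays with $\ell\le R^{1/8}$. In both cases, asymptotically optimal designs can be taken on a lattice. The lower bounds hold for all positions, so they remain valid under additional spacing or symmetry constraints.

The constants in the polynomial factors have not been optimized, so these bounds do not replace branch-and-bound on small instances. We have not proved that the Dolph–Chebyshev array is exactly optimal in (1) for fixed $R$ and large $N$. The planar problem with fixed $R$, and a planar analogue of Theorem 13, are also left open.

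## References

[1] Armand, P., Benoist, J., Bousquet, E., Delage, L., Olivier, S., Reynaud, F., 2009. Optimization of a one dimensional hypertelescope for a direct imaging in astronomy. European Journal of Operational Research 195 (2), 519–527.

[2] Boole, G., 1857. On the comparison of transcendents, with certain applications to the theory of definite integrals. Philosophical Transactions of the Royal Society 147, 745–803.

[3] Cohen, A., Cohn, H., Viazovska, M., 2026. The stealthiest particle configurations in 8 and 24 dimensions. arXiv:2609.03121.

[4] Cohn, H., Elkies, N., 2003. New upper bounds on sphere packings I. Annals of Mathematics 157, 689–714.

[5] Cohn, H., Kumar, A., Miller, S. D., Radchenko, D., Viazovska, M., 2017. The sphere packing problem in dimension 24. Annals of Mathematics 185, 1017–1033.

[6] Delsarte, P., Goethals, J. M., Seidel, J. J., 1977. Spherical codes and designs. Geometriae Dedicata 6, 363–388.

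[7] Dolph, C. L., 1946. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. Proceedings of the IRE 34, 335–348.

[8] Eremenko, A., Novikov, D., 2004. Oscillation of Fourier integrals with a spectral gap. Journal de Mathématiques Pures et Appliquées 83, 313–365.

[9] Hörmander, L., 1990. An Introduction to Complex Analysis in Several Variables, 3rd ed. North-Holland.

[10] Levin, B. Ya., 1989. Majorants in classes of subharmonic functions, I–III. Teor. Funktsii Funktsional. Anal. i Prilozhen. 51 and 52.

[11] Lo, Y. T., 1964. A mathematical theory of antenna arrays with randomly spaced elements. IEEE Transactions on Antennas and Propagation 12, 257–268.

[12] Marendet, A., Goldsztejn, A., Chabert, G., Jermann, C., 2020. A standard branch-and-bound approach for nonlinear semi-infinite problems. European Journal of Operational Research 282 (2), 438–452.

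[13] Montgomery, H. L., 1994. Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis. American Mathematical Society.

[14] Nazarov, F. L., 1994. Local estimates of exponential polynomials and their applications to inequalities of uncertainty principle type. St. Petersburg Mathematical Journal 5, 663–717.

[15] OpenAI, 2026. A sharp Fourier certificate for planar circle packing. Preprint, github.com/openai/math.

[16] Reis, V., Rothvoss, T., 2022. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.

[17] Shah, R., Urschel, J., 2026. On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. arXiv:2604.15135.

[18] Stein, E. M., Weiss, G., 1959. An extension of a theorem of Marcinkiewicz and some of its applications. Journal of Mathematics and Mechanics 8, 263–284.

[19] van der Maas, G. J., 1954. A simplified calculation for Dolph–Tchebycheff arrays. Journal of Applied Physics 25, 121–124.

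[20] Viazovska, M., 2017. The sphere packing problem in dimension 8. Annals of Mathematics 185, 991–1015.

[21] Wongkew, R., 1993. Volumes of tubular neighbourhoods of real algebraic varieties. Pacific Journal of Mathematics 159, 177–184.

[22] Zhang, R., 2026. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501.
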